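\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cmm}{\textnormal{\textsc{Max-Max}}}
\newcommand{\cms}{\textnormal{\textsc{Max-Sum}}}
\newcommand{\csm}{\textnormal{\textsc{Sum-Max}}}
\newcommand{\css}{\textnormal{\textsc{Sum-Sum}}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\polylog}{\operatorname{polylog}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]

\title{Limits of Compatibility for Max and Sum Objectives:\\ Three Tight Ratios and a Conditional Hardness Threshold of 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing $k$ facilities, or a committee of size $k$, in an arbitrary metric space. A client pays either the sum or the maximum of its distances to the chosen facilities, and these payments are combined by either a sum or a maximum. Han and Anshelevich showed that one easily computed solution is within a factor of 3 of optimal for all four resulting objectives, and that better solutions exist for several pairs of them. We determine the best possible ratio, in the worst case over $k$, for three pairs that they left open: $\sqrt3$ for \cmm{} and \cms{}, $(4\sqrt{11}-1)/7\approx1.752$ for \css{} and \csm{}, and $1+\sqrt2$ for \css{} and \cmm{}. For the first and third pairs we find the exact ratio for every $k\ge2$.

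We then address their question about efficient computation. When $k$ is part of the input, and assuming the Almost-Exponential Time Hypothesis, no deterministic polynomial-time algorithm achieves ratio $3-\varepsilon$ for five of the six pairs. For the sixth, $1+\sqrt2$ is achievable in polynomial time. Under the same assumption, approximating \cms{} alone within any fixed ratio strictly between 1 and 3 takes deterministic time $N^{(\log N)^{1-o(1)}}$ on $N$ points. We show that time $N^{O(\log N)}$ is enough.
\end{abstract}

\section{Introduction}

In many facility location problems every client makes use of everything that is built. A town that places a school, a library and a clinic expects its residents to travel to all three. Committee selection in spatial voting has the same form when a voter cares about the position of every member. In both settings we have a set $\C$ of $n$ clients and a set $\F$ of possible facilities in a metric space with distance $d$, where several of them may share a location. A \emph{solution} is a set of exactly $k\ge2$ facilities.

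A client may judge a solution by its total distance to the facilities or by its longest trip. A planner may in turn care about all clients together or about the worst-off one. These choices give the four objectives studied by Han and Anshelevich~\cite{HA}.

\begin{definition}
For a solution $A$, let
\begin{align*}
\cmm(A)&=\max_{i\in\C}\max_{a\in A}d(i,a), & \cms(A)&=\max_{i\in\C}\sum_{a\in A}d(i,a),\\
\csm(A)&=\sum_{i\in\C}\max_{a\in A}d(i,a), & \css(A)&=\sum_{i\in\C}\sum_{a\in A}d(i,a).
\end{align*}
\end{definition}

\begin{definition}
A solution is a \emph{simultaneous $\alpha$-approximation} for two objectives if its cost under each is at most $\alpha$ times the minimum of that objective. The \emph{compatibility ratio} of the pair for a given $k$ is the infimum of those $\alpha$ for which every instance with this $k$ has such a solution. When no $k$ is specified, we mean the supremum over all $k\ge2$.
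\end{definition}

The optimum for \css{} can be found by sorting, and it is a 3-approximation for the other three objectives \cite[Theorem 3.4]{HA}. For several pairs, \cite{HA} proves that better solutions exist, but most of its upper and lower bounds do not meet, and most of its proofs start from optima that we do not know how to compute. It closes by asking whether the bounds can be improved, and how much can be achieved efficiently. We study both questions.

\subsection{Our Contributions}

Table~\ref{tab:results} collects our results. Those on existence are unconditional. Those on computational hardness concern deterministic algorithms that receive $k$ as part of the input, and they assume the Almost-Exponential Time Hypothesis (Almost-ETH) of Manurangsi~\cite{Man}. This hypothesis states that for no constant $\gamma>0$ can 3SAT on $\nu$ variables be decided in time $O(2^{\nu^{1-\gamma}})$. Throughout, $N=|\C|+|\F|$.

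\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Compatibility ratio} & Best ratio in\\
Pair & Bounds in \cite{HA} & This paper & polynomial time\\ \hline
\cmm, \cms & $[\sqrt2,\,2]$ & $\sqrt3$ & $3^*$\\
\css, \csm & $[\sqrt2,\,3]$ & $(4\sqrt{11}-1)/7$ & $3^*$\\
\css, \cmm & $[1+\sqrt2,\,3]$ & $1+\sqrt2$ & $1+\sqrt2$\\
\csm, \cmm & $1+\sqrt2$ & -- & $3^*$\\
\css, \cms & $[2.22,\,2.29]$ for $k\ge3$ & -- & $3^*$\\
\csm, \cms & $[1+\sqrt2,\,3]$ & -- & $3^*$\\ \hline
\end{tabular}
\caption{Worst-case ratios over $k$. Every ratio in the last two columns is tight. For the entries marked $*$, the upper bound is from \cite{HA}, and the lower bound is proved here assuming Almost-ETH. A dash marks a ratio that we do not revisit.}
\label{tab:results}
\end{table}

\begin{description}
\item[\cmm{} and \cms] We find the compatibility ratio for every $k$ (Section~\ref{sec:mmms}). It equals $\sqrt{3k/(k+2)}$ unless $k\in\{2,3,5\}$, where it is larger. The ratio tends to $\sqrt3$, but it is not monotone: it is larger for three facilities than for four.

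\item[\css{} and \csm] The compatibility ratio is $(4\sqrt{11}-1)/7\approx1.752$ (Section~\ref{sec:sssm}). The upper bound holds for every $k$, and our instances approach it as $k$ grows. The two kinds of individual cost therefore conflict slightly more for a utilitarian planner than for an egalitarian one.

\item[\css{} and \cmm] A short argument shows that the lower bound of $1+\sqrt2$ from \cite{HA} is tight for every $k$, and is attained in polynomial time (Section~\ref{sec:ssmm}).

\item[Efficient computation] Each of the other five pairs contains \cms{} or \csm{}. Assuming Almost-ETH, neither objective has a polynomial-time $(3-\varepsilon)$-approximation, even on its own (Section~\ref{sec:hard}). The simple 3-approximation of \cite{HA} is then the best efficient guarantee for these pairs, and neither the smaller constants in \cite{HA} nor our $\sqrt3$ and $1.752$ can be reached in polynomial time. For \cms{} our lower bound extends to time $N^{O((\log N)^{1-\gamma})}$ for every $\gamma>0$. This is nearly optimal, since a $(1+\varepsilon)$-approximation can be found in time $N^{O(\log N/\varepsilon^2)}$ (Appendix~\ref{app:qptas}).
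\end{description}

\subsection{Related Work}

Han, Jerrett and Anshelevich~\cite{HJA} proved the tight ratio $1+\sqrt2$ for the maximum and the total distance to a single facility. The closest work to ours is its extension to $k$ facilities in \cite{HA}. More recently, Gruszecki and Anshelevich~\cite{GA} considered populations in which both kinds of individual cost occur. Their Theorem 2.2 implies that the \css{} optimum is a $(3-2/k)$-approximation for \csm{}. Together with \cite{HA}, this gives $\min(\sqrt k,\,3-2/k)$, the best earlier upper bound that we know for that pair. These individual costs have also been studied under strategyproofness (see, e.g., \cite{GA,LV}), which we do not require. Combining parts of two optima is an idea from \cite{HA}, where it is used for \css{} and \cms{}. We use a different combination, in which a threshold determines which facilities are exchanged.

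Without the triangle inequality, minimizing \cms{} is the min-max selecting items problem, which is NP-hard to approximate within any constant \cite{KKZ13}; see \cite{KKZ15} for a related problem. Such results do not carry over to metrics. By Appendix~\ref{app:qptas}, NP-hardness for any fixed ratio above 1 would put NP in quasi-polynomial time. Abboud, Cohen-Addad, Lee and Manurangsi~\cite{ACLM} found a similar combination of a quasi-polynomial scheme and a conditional polynomial-time barrier for a different metric problem, max-sum dispersion.

Our reductions draw on several known ideas. Distances 1 and 3 are standard in hardness proofs for facility location \cite{GK}. Grouping constraints into blocks of square-root size comes from birthday repetition \cite{AIM}. Gadgets that detect many mutually inconsistent answers go back at least to Feige~\cite{Feige}, and penalizing inconsistent choices through cost scenarios is the approach of \cite{KKZ13,KKZ15}. What we need in addition is a single client that penalizes \emph{every} chosen facility, drawn from a family of subexponential size. For \csm{} we use the known connection between dense subgraphs and sets of edges with few endpoints (see \cite[Corollary 2]{Man}). The hardness results that we import, from \cite{BMV} and \cite{Man}, are stated in Section~\ref{sec:hard}.

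\section{Building Instances and Repairing Solutions}

For all clients $i,j$ and facilities $a,b$, the triangle inequality gives
\begin{equation}\label{eq:four}
d(i,a)\le d(i,b)+d(j,b)+d(j,a).
\end{equation}
It is a standard fact that nothing else constrains the distances between clients and facilities. This lets us describe instances by tables.

\begin{lemma}\label{lem:metric}
A table of nonnegative numbers $d(i,a)$, $i\in\C$, $a\in\F$, extends to a metric if every two facilities $a,b$ satisfy
\[
\max_{i\in\C}|d(i,a)-d(i,b)|\le\min_{j\in\C}\bigl(d(j,a)+d(j,b)\bigr).
\]
In particular, this is the case if all entries lie in an interval $[s,3s]$.
\end{lemma}
\begin{proof}
The condition is a restatement of \eqref{eq:four}. Take shortest-path distances in the complete bipartite graph with edge lengths $d(i,a)$, and place points at distance zero at the same location. A path from a client to a facility with more than one edge begins $i,b,j,a$. By \eqref{eq:four}, replacing these three edges by the edge $ia$ does not lengthen it. Repeating this shows that every edge is a shortest path.
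\end{proof}

All our existence results use the following operation.

\begin{definition}
Let $A,B$ be solutions and let $H\subseteq B\setminus A$. To \emph{repair $B$ at $H$ using $A$} is to form a solution $W=(B\setminus H)\cup H'$, where $H'$ is any subset of $A\setminus B$ of size $|H|$.
\end{definition}

Such an $H'$ exists because $|A\setminus B|=|B\setminus A|$. For a facility $a$, write
\[
\rad(a)=\max_{i\in\C}d(i,a),\qquad \mu(a)=\frac1n\sum_{i\in\C}d(i,a).
\]
The $k$ facilities with the smallest $\rad$ are optimal for \cmm{}, and the $k$ with the smallest $\mu$ are optimal for \css{}. A solution of cost zero for one objective has cost zero for all four, so we may assume that all optima are positive and rescale distances freely. We write $\avg$ for a uniform average, and take an empty average to be 0.

\section{Tight Approximations for Pairs of Objectives}

\subsection{\cmm{} and \css{}}\label{sec:ssmm}

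We start with the simplest use of a repair.

\begin{theorem}\label{thm:ssmm}
For every $k$, the compatibility ratio of \css{} and \cmm{} is $1+\sqrt2$, and a simultaneous $(1+\sqrt2)$-approximation can be found in polynomial time.
\end{theorem}
\begin{proof}
Let $\alpha=1+\sqrt2$. Let $A$ be optimal for \cmm{}, with $\cmm(A)=1$, and let $B$ be optimal for \css{}. The set $H=\{b\in B:\rad(b)>\alpha\}$ is disjoint from $A$. Repair $B$ at $H$ using $A$ to obtain $W$, so that $\cmm(W)\le\alpha$. Any two clients are within distance 2 of each other. Hence every $b\in H$ is at distance more than $\alpha-2=1/\alpha$ from every client, whereas its replacement is at distance at most 1. Thus $\css(W)\le\alpha\cdot\css(B)$.

The lower bound uses the instance of \cite[Section 4.2]{HA}. On a line, put one client at 0, $n-1$ clients at 2, and $k$ facilities at each of the points $1$ and $\alpha$. Any solution that uses the point $\alpha$ has ratio $\alpha$ for \cmm{}. The only other solution has ratio at least $n/((n-1)(\alpha-2)+\alpha)$ for \css{}, which tends to $\alpha$.
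\end{proof}

\subsection{\cmm{} and \cms{}}\label{sec:mmms}

\begin{definition}
Let $\rho_k=\sqrt{3k/(k+2)}$ for $k=4$ and for $k\ge6$, and let
\[
\rho_2=\sqrt2,\qquad \rho_3=\frac{2\sqrt7-1}{3}\approx1.431,\qquad \rho_5=\frac{\sqrt{1481}-9}{20}\approx1.474 .
\]
\end{definition}

Note that $3\rho_3^2+2\rho_3=9$ and $10\rho_5^2+9\rho_5=35$. For every $k\ge2$ we also have
\begin{equation}\label{eq:rho}
\max\Bigl(2,\ \frac{3k}{k+2}\Bigr)\le\rho_k^2<3 .
\end{equation}

We prove the upper bound relative to an arbitrary solution $B$, so that it can later be applied to an approximate optimum. If $B$ has many facilities of large radius, we show that its \cms{} cost is large, which makes the \cmm{} optimum good enough. If it has few, we can afford to replace them.

\begin{theorem}\label{thm:mmms-up}
Given any solution $B$, one can find in polynomial time a solution that is a $\rho_k$-approximation for \cmm{} and has \cms{} cost at most $\rho_k\cdot\cms(B)$.
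\end{theorem}
\begin{proof}
Put $\alpha=\rho_k$ and $S=\cms(B)$. Let $A$ be optimal for \cmm{}, with $\cmm(A)=1$. Define
\[
H=\{b\in B:\rad(b)>\alpha\},\qquad G=B\setminus H,\qquad h=|H|,\qquad g=k-h,
\]
and repair $B$ at $H$ using $A$ to obtain $W$. Both $A$ and $W$ have \cmm{} cost at most $\alpha$. We return whichever has the smaller \cms{} cost. Suppose for contradiction that both of these costs exceed $\alpha S$. Then $W\ne B$, so $h\ge1$. Also, since $\cms(A)\le k$,
\begin{equation}\label{eq:Afails}
\alpha S<k .
\end{equation}

Let $j$ be a client whose total distance to $W$ is largest. For each $b\in H$ choose a client $i_b$ with $d(i_b,b)>\alpha$. These clients need not be distinct. Define
\[
x=\avg_{b,b'\in H,\ b\ne b'}d(i_b,b'),\quad
y=\avg_{b\in H,\ c\in G}d(i_b,c),\quad
w=\avg_{b\in H}d(j,b),\quad
z=\avg_{c\in G}d(j,c).
\]
Averaging the total distances from the clients $i_b$ to $B$ gives
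\begin{equation}\label{eq:far}
S\ge\alpha+(h-1)x+gy .
\end{equation}
The total distances from $j$ to $B$ and to $W$ give
\begin{equation}\label{eq:j}
hw+gz\le S,\qquad h+gz>\alpha S .
\end{equation}
Next, for distinct $b,b',b''\in H$ and $c\in G$, each of the following walks leads from $i_b$ to $b$, and so has length at least $\alpha$. Averaging over all choices gives the inequality next to it.
\begin{equation}\label{eq:walks}
\begin{array}{lll}
i_b\to b''\to i_{b'}\to b:\quad & 3x\ge\alpha & \text{if } h\ge3,\\
i_b\to c\to i_{b'}\to b: & x+2y\ge\alpha & \text{if } h\ge2,\ g\ge1,\\
i_b\to b'\to j\to b: & x+2w\ge\alpha & \text{if } h\ge2,\\
i_b\to c\to j\to b: & y+z+w\ge\alpha\quad & \text{if } g\ge1.
\end{array}
\end{equation}
Below, an inequality from \eqref{eq:walks} whose condition fails is only ever used with coefficient zero.

\medskip
\emph{Case (i): $h\ge3$ and $3h\ge k+2$.} The second condition says that $h-1-g/2\ge0$. By \eqref{eq:far} and the first two lines of \eqref{eq:walks},
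\[
S\ge\alpha+\Bigl(h-1-\frac g2\Bigr)x+\frac g2(x+2y)
\ge\alpha+\Bigl(h-1-\frac g2\Bigr)\frac\alpha3+\frac{g\alpha}2=\frac{k+2}3\,\alpha .
\]
By \eqref{eq:rho} we get $\alpha S\ge k$, contradicting \eqref{eq:Afails}.

\medskip
\emph{Case (ii): $h=2$ and $k\in\{3,4\}$.} Here $1\le g\le2$, so
\[
S\ge\alpha+x+gy\ge\alpha+\frac g2(x+2y)\ge\frac k2\,\alpha .
\]
Again \eqref{eq:rho} gives $\alpha S\ge k$.

\medskip
\emph{Case (iii): all remaining values of $h$ and $k$.} Substituting the last two lines of \eqref{eq:walks} into \eqref{eq:far},
\[
S\ge\alpha+(h-1)(\alpha-2w)+g(\alpha-z-w)=k\alpha-(k+h-2)w-gz .
\]
Multiply by $h$, and apply the two inequalities of \eqref{eq:j} in turn:
\[
(k+2h-2)S\ge hk\alpha+(k-2)gz\ge hk\alpha+(k-2)(\alpha S-h).
\]
Therefore
\[
\bigl(k+2h-2-(k-2)\alpha\bigr)S\ge h(k\alpha-k+2).
\]
The right side is positive, so the coefficient of $S$ is positive. We may thus substitute $S<k/\alpha$ and rearrange to get $\varphi_h(\alpha)>0$, where
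\[
\varphi_h(s)=h\bigl(2k+(k-2)s-ks^2\bigr)-k(k-2)(s-1).
\]
We check that this is false for every $h$ not covered by the first two cases.
\begin{itemize}
\item If $k=2$, then $\varphi_h(\alpha)=h(4-2\alpha^2)=0$.
\item If $k=3$, then $h=1$ and $\varphi_1(\alpha)=9-2\alpha-3\alpha^2=0$.
\item If $k=4$, then $h=1$ and $\varphi_1(\alpha)=8-6\sqrt2<0$.
\item If $k=5$, then $h\le2$. We have $\varphi_2(\alpha)=35-9\alpha-10\alpha^2=0$ and $2\varphi_1(\alpha)=\varphi_2(\alpha)-15(\alpha-1)<0$.
\item If $k\ge6$, then $h\le(k+2)/3$ and $\alpha\ge3/2$. Since $\varphi_h$ is decreasing on $[1,\infty)$,
\[
\varphi_h(\alpha)\le\varphi_h(3/2)=\frac{h(5k-12)}4-\frac{k(k-2)}2\le-\frac{(k-4)(k-6)}{12}\le0 .
\]
\end{itemize}
Each case is contradictory, which proves the theorem.
\end{proof}

We now show that no solution, however it is formed, can do better.

\begin{theorem}\label{thm:mmms-low}
For every $k\ge2$ there is an instance in which every solution has ratio at least $\rho_k$ for \cmm{} or for \cms{}.
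\end{theorem}
\begin{proof}
The case $k=2$ is proved in \cite[Section 4.3]{HA}. Let $k\ge3$ and $\alpha=\rho_k$. Each instance below has the following properties.
\begin{enumerate}
\item There are $k$ copies of a facility $a$ with $\rad(a)=1$.
\item Every other facility has radius $\alpha$.
\item Some solution has \cms{} cost $k/\alpha$.
\end{enumerate}
These suffice. The copies of $a$ form a solution with \cmm{} cost 1 and \cms{} cost $k$, so its ratio for \cms{} is at least $\alpha$. Every other solution has ratio $\alpha$ for \cmm{}.

For $k=4$ and $k\ge6$, take clients $1,\dots,k$, all at distance 1 from $a$. Add facilities $b_1,\dots,b_k$ with $d(i,b_i)=\alpha$ and $d(i,b_\ell)=\alpha/3$ for $\ell\ne i$. All entries lie in $[\alpha/3,\alpha]$, so Lemma~\ref{lem:metric} applies. The solution $\{b_1,\dots,b_k\}$ costs each client $(k+2)\alpha/3=k/\alpha$.

For $k=3$, use a line with clients at $0$ and $4/3$, the copies of $a$ at $1/3$, and one facility $b$ at $\alpha$. Choosing $b$ and two copies of $a$ costs each client $\alpha+2/3=3/\alpha$.

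For $k=5$, use Table~\ref{tab:five} with
\[
w=\frac{5\alpha-6}7\approx0.196,\qquad x=\alpha-2w\approx1.082,\qquad y=\alpha-1-w\approx0.278 .
\]
For the columns $b_1,b_2$, the largest difference and the smallest sum both equal $2w$. For the columns $a,b_1$, the differences are $1-w$, $1+w$ and $1-w$, and the smallest sum is $1+w$. The columns $a,b_2$ are symmetric, so Lemma~\ref{lem:metric} applies. Choosing $b_1$, $b_2$ and three copies of $a$ costs each client
\[
3+2w=\alpha+x+3y=\frac{10\alpha+9}7=\frac5\alpha . \qedhere
\]
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & $a$ (5 copies) & $b_1$ & $b_2$\\ \hline
client 0 & $1$ & $w$ & $w$\\
client 1 & $y$ & $\alpha$ & $x$\\
client 2 & $y$ & $x$ & $\alpha$\\ \hline
\end{tabular}
\caption{The distances used in Theorem~\ref{thm:mmms-low} for $k=5$.}
\label{tab:five}
\end{table}

Taking $B$ to be optimal for \cms{} in Theorem~\ref{thm:mmms-up}, we obtain the following.

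\begin{corollary}
The compatibility ratio of \cmm{} and \cms{} is $\rho_k$ for every $k\ge2$. Its supremum over $k$ is $\sqrt3$.
\end{corollary}

\subsection{\css{} and \csm{}}\label{sec:sssm}

In this section let
\[
\beta=\frac{4\sqrt{11}-1}7\approx1.7524,\qquad t=\frac1\beta\approx0.5707,\qquad \psi(p)=3t+(1-t)p-2tp^2 .
\]
We have $25t^2-2t=7$. The function $\psi$ is maximized at $p^*=(1-t)/(4t)\approx0.188$, where
\begin{equation}\label{eq:psi}
\psi(p^*)=3t+\frac{(1-t)^2}{8t}=\frac{25t^2-2t+1}{8t}=\beta .
\end{equation}

Unlike \cmm{}, the objective \csm{} cannot be checked one facility at a time. Each of many facilities may be far from only a few clients, while together they are far from all of them. The next lemma bounds this effect independently of the number of facilities.

\begin{lemma}\label{lem:add}
Let $A$ and $W$ be solutions with $\csm(A)=n$ and $\mu(b)\le t$ for all $b\in W\setminus A$. Then $\csm(W)\le\beta n$.
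\end{lemma}
\begin{proof}
Let $Y(i)=\max_{a\in A}d(i,a)$, which has average 1. Let $Q$ be the set of clients $i$ with $\max_{b\in W}d(i,b)>Y(i)$, and let $P=\C\setminus Q$. Put $q=|Q|/n$ and $p=1-q$. If $Q$ is empty there is nothing to prove. Otherwise, for $i\in Q$ let $b_i$ be a facility of $W$ farthest from $i$. Then $b_i\notin A$, so $\mu(b_i)\le t$. Define
\[
z=\avg_{i\in Q}d(i,b_i),\qquad u=\avg_{i,j\in Q}d(j,b_i),\qquad v=\avg_{i\in Q,\ j\in P}d(j,b_i),
\]
where the average defining $u$ includes the pairs with $i=j$. Averaging $\mu(b_i)\le t$ over $Q$ gives
\begin{equation}\label{eq:budget}
qu+pv\le t .
\end{equation}

By \eqref{eq:four}, we have $d(i,b_i)\le d(i,b_\ell)+d(j,b_\ell)+d(j,b_i)$. Averaging over independent $i,\ell,j\in Q$ shows that $z\le3u$. If $P$ is empty, then $\csm(W)/n=z\le3t<\beta$ and we are done. Otherwise we may also average with $j\in P$, and so
\begin{equation}\label{eq:z}
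z\le3u,\qquad z\le u+2v .
\end{equation}

Let $Y_P$ and $Y_Q$ be the averages of $Y$ over $P$ and $Q$, so that $pY_P+qY_Q=1$. For $j\in P$ and $i,\ell\in Q$, Inequality \eqref{eq:four} gives $Y(j)\le d(j,b_\ell)+d(i,b_\ell)+Y(i)$. Hence $Y_P\le v+u+Y_Q$, and
\begin{equation}\label{eq:YP}
Y_P=pY_P+qY_P\le1+q(u+v).
\end{equation}
Since $\csm(W)/n\le qz+pY_P$, it remains to show that $qz+pY_P\le\beta$. Put $\lambda=p+p^2$.

Suppose first that $\lambda\le1$. Combining the bounds in \eqref{eq:z} with weights $1-\lambda$ and $\lambda$ gives $z\le(3-2\lambda)u+2\lambda v$. Then, by \eqref{eq:YP}, \eqref{eq:budget} and \eqref{eq:psi},
\begin{align*}
qz+pY_P&\le p+q(3-2\lambda+p)u+q(2\lambda+p)v\\
&=p+(3-p-2p^2)(qu+pv)\\
&\le p+(3-p-2p^2)t=\psi(p)\le\beta .
\end{align*}
If instead $\lambda>1$, then $p>0.618$, so $2q\le\frac54p$. Using $pY_P\le1$, we get
\[
qz+pY_P\le qu+2qv+1\le\frac54t+1<1.72<\beta . \qedhere
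\]
\end{proof}

\begin{theorem}\label{thm:sssm-up}
For every $k$, every instance has a simultaneous $\beta$-approximation for \css{} and \csm{}.
\end{theorem}
\begin{proof}
Let $A$ be optimal for \csm{}, scaled so that $\csm(A)=n$. Then $\mu(a)\le1$ for all $a\in A$. Let $B$ be optimal for \css{}, and repair it at $H=\{b\in B\setminus A:\mu(b)>t\}$ using $A$ to obtain $W$. Each removed facility has $\mu>1/\beta$ and each added one has $\mu\le1$. Thus $\css(W)\le\beta\cdot\css(B)$. Every facility in $W\setminus A$ has $\mu\le t$, so Lemma~\ref{lem:add} gives $\csm(W)\le\beta\cdot\csm(A)$.
\end{proof}

The matching instance provides only $k-1$ facilities with small average distance. Every solution must then keep a facility of the other kind, and mixing the two kinds hurts two different groups of clients.

\begin{theorem}\label{thm:sssm-low}
For every $\varepsilon>0$ and all sufficiently large $k$, there is an instance in which every solution has ratio at least $\beta-\varepsilon$ for \css{} or for \csm{}.
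\end{theorem}
\begin{proof}
Fix a rational $p\in(0,p^*]$ with $\psi(p)>\beta-\varepsilon$. Put $q=1-p$ and $y=1-2pt$, and note that $y\ge(1+t)/2\ge t$. Let $\eta=1/\lceil k^{1/3}\rceil$. The facilities are $k$ copies of $a$, together with $b_1,\dots,b_{k-1}$. There is one group of clients called $P$, and one group $Q_R$ for each $R\subseteq\{1,\dots,k-1\}$. Table~\ref{tab:sssm} gives their sizes and distances. The fractions are rational, so they are realized by a finite number of clients.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Group & Fraction of clients & $a$ ($k$ copies) & $b_\ell$\\ \hline
$P$ & $p$ & $y+2t$ & $t$\\
$Q_R$ & $q\,\eta^{|R|}(1-\eta)^{k-1-|R|}$ & $y$ & $3t$ if $\ell\in R$, otherwise $t$\\ \hline
\end{tabular}
\caption{The clients and distances used in Theorem~\ref{thm:sssm-low}.}
\label{tab:sssm}
\end{table}

Any two columns $b_\ell,b_{\ell'}$ have all their entries in $[t,3t]$. For the columns $a,b_\ell$, every sum is at least $y+t$. The differences are $y+t$, $y-t$ and $|3t-y|$, and these are at most $y+t$ because $y\ge t$. Hence Lemma~\ref{lem:metric} applies.

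We have $\mu(a)=y+2pt=1$ and $\mu(b_\ell)\le(1+2\eta)t$. The optimum for \csm{} is therefore at most $n$, and the optimum for \css{} is at most $n(1+k(1+2\eta)t)$. Consider a solution that contains $s$ of the facilities $b_\ell$.

If $s\le\sqrt k$, its ratio for \css{} is at least
\[
\frac{k-\sqrt k}{1+k(1+2\eta)t},
\]
which tends to $1/t=\beta$ as $k\to\infty$.

Suppose that $s>\sqrt k$. The solution contains a copy of $a$, so the clients in $P$ pay $y+2t=1+2qt$. Among the other clients, all but a fraction $(1-\eta)^s$ pay at least $3t$. The ratio for \csm{} is thus at least
\[
p(1+2qt)+3qt\bigl(1-e^{-\eta\sqrt k}\bigr).
\]
This tends to $p+2pqt+3qt=\psi(p)>\beta-\varepsilon$.
\end{proof}

\begin{corollary}
The compatibility ratio of \css{} and \csm{}, in the worst case over $k$, is $(4\sqrt{11}-1)/7$.
\end{corollary}

\section{Hardness of Improving on 3}\label{sec:hard}

We now ask which ratios can be reached efficiently. For fixed $k$ one can try all solutions, so $k$ is part of the input in this section. Algorithms are deterministic, and $\varepsilon>0$ is a constant. We will use the fact that Almost-ETH also excludes time $O(2^{m^{1-\gamma}})$ for formulas with $m$ clauses, for every constant $\gamma>0$ \cite[Lemma 4]{Man}.

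\subsection{\cms{}}

An instance of \emph{Label Cover} consists of a bipartite graph $(V,E)$, a set $\Sigma$ of labels, and, for each edge, a set of allowed pairs of labels for its endpoints. A labeling of the vertices \emph{satisfies} an edge if it gives the endpoints an allowed pair. We rely on the following PCP theorem.

\begin{theorem}[Bafna, Minzer and Vyas {\cite[Theorem 1.2]{BMV}}]\label{thm:pcp}
For every constant $\delta>0$, a 3SAT formula with $m$ clauses can be transformed in polynomial time into a Label Cover instance with $|E|\le m\polylog m$ and $|\Sigma|=O(1)$, where the hidden constants depend on $\delta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\delta|E|$ edges.
\end{theorem}

Our reduction itself needs no complexity assumption.

\begin{theorem}\label{thm:reduction}
Fix an integer $r\ge2$. A 3SAT formula with $m$ clauses can be transformed in time $2^{\sqrt m\polylog m}$ into an instance in which every client--facility distance is 1 or 3, such that:
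\begin{enumerate}
\item If the formula is satisfiable, some solution has \cms{} cost at most $(1+4/r)k$.
\item Otherwise, every solution has \cms{} cost $3k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:pcp} with $\delta=1/(2r^3)$, and discard isolated vertices. Let $k=\lceil\sqrt{|E|}\,\rceil$. Split $E$ into \emph{blocks} $E_1,\dots,E_k$ whose sizes differ by at most one. Each block has at least $|E|/(2k)$ and at most $k$ edges. Let $V_s$ be the set of endpoints of the edges in $E_s$.

\medskip
\emph{Facilities.} There is a facility $(s,\lambda)$ for every index $s$ and every labeling $\lambda:V_s\to\Sigma$ that satisfies all of $E_s$. If some block has no such labeling, the formula is unsatisfiable, and we output one client with $k$ facilities at distance 3. We may therefore assume that there are at least $k$ facilities.

\medskip
\emph{Clients.} A \emph{conflict} is a tuple
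\[
\bigl(v;\ (s_1,\sigma_1),\dots,(s_r,\sigma_r)\bigr),
\]
where $v\in V$, the $s_\ell$ are block indices (not necessarily distinct), and $\sigma_1,\dots,\sigma_r$ are \emph{pairwise distinct} labels. The conflict \emph{marks} a facility $(s,\lambda)$ if $v\in V_s$ and $(s,\lambda(v))=(s_\ell,\sigma_\ell)$ for some $\ell$.

There is a client $(T,\mathcal K)$ for every set $T$ of at most $k/r$ block indices and every set $\mathcal K$ of at most $k/r$ conflicts. Its distance to $(s,\lambda)$ is 3 if $s\in T$ or if a conflict in $\mathcal K$ marks $(s,\lambda)$. Otherwise the distance is 1. These distances extend to a metric by Lemma~\ref{lem:metric}.

\medskip
\emph{Size.} There are at most $k|\Sigma|^{2k}$ facilities. Since $|V|\le2k^2$, the number of clients is at most
\[
2^k\bigl(1+2k^2(k|\Sigma|)^r\bigr)^{k/r}=2^{O(k\log k)} .
\]
The instance can thus be written down in time $2^{O(k\log k)}\le2^{\sqrt m\polylog m}$.

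\medskip
\emph{Satisfiable formulas.} Let $\lambda^*$ satisfy all edges. Choose the $k$ facilities $(s,\lambda^*|_{V_s})$, one per block. For a conflict at a vertex $v$, the label $\lambda^*(v)$ equals at most one $\sigma_\ell$, and only one chosen facility has index $s_\ell$. Each conflict therefore marks at most one chosen facility. It follows that a client $(T,\mathcal K)$ is at distance 3 from at most $|T|+|\mathcal K|\le2k/r$ chosen facilities. Its total distance is at most $k+4k/r$.

\medskip
\emph{Unsatisfiable formulas.} Let $X$ be any set of $k$ facilities, possibly with many from the same block. We construct a client at distance 3 from all of them.

Start with $X'=X$ and $\mathcal K=\emptyset$. As long as $X'$ contains $r$ facilities that give pairwise distinct labels to a common vertex $v$, add to $\mathcal K$ the conflict formed by $v$, their indices and these labels, and delete the $r$ facilities from $X'$. This happens at most $k/r$ times, and every deleted facility is marked by a conflict in $\mathcal K$. When the process stops, let $T$ be the set of block indices that occur in $X'$.

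For a vertex $v$, let $L(v)$ be the set of labels that it receives from facilities in $X'$. Since the process has stopped, $|L(v)|<r$. Label each vertex independently and uniformly from $L(v)$, or arbitrarily if $L(v)$ is empty. Consider an edge in a block $E_s$ with $s\in T$, and a facility $(s,\lambda)\in X'$. With probability at least $1/r^2$, both endpoints receive their labels under $\lambda$, and then the edge is satisfied. The expected number of satisfied edges is at most $\delta|E|$, so
\[
|T|\cdot\frac{|E|}{2k}\cdot\frac1{r^2}\le\delta|E| .
\]
This gives $|T|\le2\delta r^2k=k/r$. Hence $(T,\mathcal K)$ is a client. It is at distance 3 from $X'$ because of $T$, and from $X\setminus X'$ because of $\mathcal K$. Thus $\cms(X)=3k$.
\end{proof}

\begin{corollary}\label{cor:ms-hard}
A polynomial-time $(3-\varepsilon)$-approximation for \cms{} would decide 3SAT with $m$ clauses in time $2^{\sqrt m\polylog m}$. Assuming Almost-ETH, there is no $(3-\varepsilon)$-approximation with running time $N^{O((\log N)^{1-\gamma})}$, for any constant $\gamma\in(0,1)$.
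\end{corollary}
\begin{proof}
Choose $r$ with $(3-\varepsilon)(1+4/r)<3$. On the instance of Theorem~\ref{thm:reduction}, the algorithm returns a solution of cost below $3k$ exactly when the formula is satisfiable. Since $\log N\le\sqrt m\polylog m$, the first claim follows. In the second, the total time would be $2^{m^{1-\gamma/2}\polylog m}=O(2^{m^{1-\gamma/3}})$.
\end{proof}

\subsection{\csm{}}

For this objective we start from the following consequence of \cite[Theorem 1]{Man}.

\begin{theorem}[Manurangsi \cite{Man}]\label{thm:dks}
Assume Almost-ETH and fix $\delta>0$. Given a graph and an integer $K\ge2$, no polynomial-time algorithm distinguishes the case where there is a $K$-clique from the case where every $K$ vertices span at most $\delta\binom K2$ edges.
\end{theorem}

\begin{theorem}\label{thm:sm-hard}
Assuming Almost-ETH, \csm{} has no polynomial-time $(3-\varepsilon)$-approximation, even when every client--facility distance is 1 or 3.
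\end{theorem}
\begin{proof}
Fix an integer $r\ge2$ with $(3-\varepsilon)(1+2/r)<3-2/r$. Take a graph $(V,E)$ and an integer $K\le|V|$ as in Theorem~\ref{thm:dks}, with $\delta=1/(8r^4)$. The facilities are the edges, and $k=\binom K2$. We may assume that $|E|\ge k$, since otherwise there is no $K$-clique.

Choose a prime $\pi$ between $r|V|$ and $2r|V|$, and identify $V$ with a subset of $\mathbb Z_\pi$. The clients are the $n=\pi^2$ pairs $(s,s')\in\mathbb Z_\pi^2$. A client \emph{marks} a vertex $v$ if $(sv+s')\bmod\pi$ is less than $\lfloor\pi/(rK)\rfloor$. For a uniformly random client, the vertices are marked pairwise independently, each with the same probability
\[
\theta\in\Bigl[\frac1{2rK},\ \frac1{rK}\Bigr].
\]
A client is at distance 3 from an edge if it marks one of its endpoints, and at distance 1 otherwise. Lemma~\ref{lem:metric} applies, and the construction takes polynomial time.

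If there is a $K$-clique, choose its edges. At most a fraction $K\theta\le1/r$ of the clients mark one of its vertices, so the cost is at most $(1+2/r)n$.

In the other case, consider any $k$ edges, and let $U$ be the set of their endpoints. Then $|U|\ge K$. A random $K$-subset of $U$ spans each of these edges with probability $K(K-1)/(|U|(|U|-1))$, and it never spans more than $\delta k$ edges. This probability is therefore at most $\delta$. Hence $|U|^2\ge K^2/(2\delta)$, that is, $|U|\ge2r^2K$. The number of marked vertices in $U$ has mean $\theta|U|\ge r$, and its variance is at most its mean. By Chebyshev's inequality, it is zero for at most a fraction $1/r$ of the clients. The cost is thus at least $(3-2/r)n$.

By the choice of $r$, a $(3-\varepsilon)$-approximation would distinguish the two cases.
\end{proof}

The only pair that contains neither \cms{} nor \csm{} is the pair of Theorem~\ref{thm:ssmm}. Combining that theorem with Corollary~\ref{cor:ms-hard}, Theorem~\ref{thm:sm-hard} and the 3-approximation of \cite[Theorem 3.4]{HA} settles all six pairs.

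\begin{theorem}
Assume Almost-ETH, and let $k$ be part of the input. The best constant simultaneous approximation ratio achievable in deterministic polynomial time is $1+\sqrt2$ for \css{} and \cmm{}, and 3 for each of the other five pairs.
\end{theorem}

\section{Conclusion}

We determined the compatibility ratios of three pairs of max and sum objectives and, assuming Almost-ETH, the best polynomial-time ratios of all six pairs. The two kinds of answers differ considerably. Once a planner has decided whether to sum or maximize over the clients, some solution is within a factor of $1.76$ for both kinds of individual cost. Under this assumption, however, no efficient algorithm guarantees a constant below 3.

Several questions remain. We do not know the exact ratio of \css{} and \csm{} as a function of $k$. Our hardness results use general metrics, and better algorithms may exist in Euclidean space. Finally, we have nearly matching time bounds for \cms{}, but our results leave open whether \csm{} can be approximated within a constant below 3 in quasi-polynomial time.

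\begin{thebibliography}{99}

\bibitem{AIM} S.~Aaronson, R.~Impagliazzo and D.~Moshkovitz. AM with multiple Merlins. In \emph{CCC}, 2014.

\bibitem{ACLM} A.~Abboud, V.~Cohen-Addad, E.~Lee and P.~Manurangsi. Improved approximation algorithms and lower bounds for search-diversification problems. arXiv:2203.01857, 2022.

\bibitem{AS} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{Journal of Combinatorial Optimization}, 8, 2004.

\bibitem{BMV} M.~Bafna, D.~Minzer and N.~Vyas, with an appendix by Z.~Yun. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762, 2024.

\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem{GA} Y.~Gruszecki and E.~Anshelevich. Strategyproof facility location and committee selection with mixed max and sum agent types. arXiv:2606.26074, 2026.

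\bibitem{GK} S.~Guha and S.~Khuller. Greedy strikes back: improved facility location algorithms. \emph{Journal of Algorithms}, 31(1), 1999.

\bibitem{HA} Y.~Han and E.~Anshelevich. Compatibility of max and sum objectives for committee selection and $k$-facility location. arXiv:2507.17063, 2025.

\bibitem{HJA} Y.~Han, C.~Jerrett and E.~Anshelevich. Optimizing multiple simultaneous objectives for voting and facility location. In \emph{AAAI}, 2023. arXiv:2212.03467.

\bibitem{HO} N.~Harvey and N.~Olver. Pipage rounding, pessimistic estimators and matrix concentration. In \emph{SODA}, 2014.

\bibitem{KKZ13} A.~Kasperski, A.~Kurpisz and P.~Zieli\'nski. Approximating the min-max (regret) selecting items problem. \emph{Information Processing Letters}, 113, 2013.

\bibitem{KKZ15} A.~Kasperski, A.~Kurpisz and P.~Zieli\'nski. Approximability of the robust representatives selection problem. arXiv:1405.5381, 2014.

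\bibitem{LV} M.~Lotfi and A.~A.~Voudouris. On truthful constrained heterogeneous facility location with max-variant cost. arXiv:2309.05379, 2023.

\bibitem{Man} P.~Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, revised version of October 2026.

\end{thebibliography}

\appendix

\section{Quasi-Polynomial-Time Approximation of \cms{}}\label{app:qptas}

Here we show that the running time excluded by Corollary~\ref{cor:ms-hard} is nearly the largest possible. Running times omit a polynomial factor in the encoding length of the distances. The rounding step is pipage rounding \cite{AS}, guided by a concave pessimistic estimator as in \cite{HO}. The metric is what makes its additive error small compared with the optimum.

\begin{theorem}\label{thm:qptas}
For every $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximation for \cms{} can be found deterministically in time $N^{O(\log N/\varepsilon^2)}$.
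\end{theorem}
\begin{proof}
Let $\eta=1/\lceil36/\varepsilon\rceil$. If $k<\eta^{-2}\ln n$, try all solutions. We give a polynomial-time algorithm for $k\ge\eta^{-2}\ln n$.

Let $\Delta$ be the largest distance between two clients. If $\Delta=0$, the $k$ facilities nearest to the clients are optimal, so assume $\Delta>0$. Two clients at distance $\Delta$ together pay at least $\Delta$ for each facility. The optimal cost therefore satisfies $\mathrm{OPT}\ge k\Delta/2$.

Fix one client, let $D(a)$ be its distance to $a$, and let $R$ be the $k$-th smallest value of $D$, counted with multiplicity. Call $a$ \emph{forced} if $D(a)<R-2\Delta$, and \emph{free} if $|D(a)-R|\le2\Delta$. If $D(a)<D(b)-2\Delta$, then every client is strictly closer to $a$ than to $b$, so no optimal solution contains $b$ and omits $a$. Every solution contains a facility with $D\ge R$. Every solution that contains a facility with $D>R$ omits one with $D\le R$. Hence an optimal solution consists of all the forced facilities and some free ones, and we discard the rest.

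Let $\mathcal P$ be the set of vectors $x$ with $0\le x_a\le1$, with $\sum_ax_a=k$, and with $x_a=1$ for forced $a$. Put $o_a=D(a)$ for forced $a$ and $o_a=R$ for free $a$, and define
\[
c_{ia}=\frac12+\frac{d(i,a)-o_a}{6\Delta}\in[0,1].
\]
The sum $\sum_ao_ax_a$ is constant on $\mathcal P$. So there is a constant $\Gamma$ such that, for every client $i$ and every $x\in\mathcal P$,
\[
\sum_ad(i,a)x_a=\Gamma+6\Delta\sum_ac_{ia}x_a .
\]
By linear programming, find $x\in\mathcal P$ minimizing $L=\max_i\sum_ac_{ia}x_a$. Then $L\le k$ and $\Gamma+6\Delta L\le\mathrm{OPT}$.

To round $x$, consider
\[
\Phi(x)=\sum_{i\in\C}\prod_a(1+\eta c_{ia}x_a),
\]
which is initially at most $ne^{\eta L}$. If $x$ is not integral, it has two fractional coordinates $a,b$. Along the line that increases $x_a$ and decreases $x_b$ at the same rate, $\Phi$ is a quadratic with nonpositive leading coefficient, and so is concave. We can thus move to an end of the segment of this line inside $\mathcal P$ without increasing $\Phi$. This makes one more coordinate integral, and it preserves any common denominator of the coordinates.

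After at most $|\F|$ steps we reach the indicator vector of a solution $B$. Let $L'=\max_i\sum_{a\in B}c_{ia}$. Since $(1+\eta)^c\le1+\eta c$ for $c\in[0,1]$, we have $(1+\eta)^{L'}\le ne^{\eta L}$. Using $\ln(1+\eta)\ge\eta/(1+\eta)$,
\[
L'\le(1+\eta)\Bigl(L+\frac{\ln n}\eta\Bigr)\le L+3\eta k .
\]
It follows that
\[
\cms(B)=\Gamma+6\Delta L'\le\mathrm{OPT}+18\eta k\Delta\le(1+36\eta)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}. \qedhere
\]
\end{proof}

Applying Theorem~\ref{thm:mmms-up} to this solution $B$ shows that the ratio of Section~\ref{sec:mmms} can be approached in the same time.

\begin{corollary}
For every $\varepsilon\in(0,1]$, a simultaneous $(1+\varepsilon)\rho_k$-approximation for \cmm{} and \cms{} can be found deterministically in time $N^{O(\log N/\varepsilon^2)}$.
\end{corollary}

\end{document}
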